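# Early killing on Schrödinger's bridges: A Landau law for sampled spatio-temporal marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the classical Schrödinger bridge between compactly supported marginals, $N$ samples determine the optimal cost up to a Gaussian error of order $N^{-1/2}$, in every dimension $n$. We ask whether this persists for the bridge of Eldesoukey, Movilla Miangolarra and Georgiou, whose data are the initial density and the space-time density of killed particles. We take unit diffusion, bounded Lipschitz coefficients, and Lipschitz marginals on a convex body, with a positive initial density and some surviving mass. If killing is already under way at time zero, the centered Gaussian limit holds exactly when $n\le3$. For $n\geq 3$, the earliest killings contribute an error that depends on how the particles were sampled. If the two marginals are sampled independently, it is positive and of order $N^{-2/n}\log N$, with fluctuations that follow Landau's energy-loss law. If they come from one unlabeled cohort following the bridge, it is negative, asymptotically deterministic, and of order $N^{-2/n}$. For $n\ge5$ and independent samples, the exponent $2/n$ is minimax over initial densities bounded above and below, even when the killing marginal is known.

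## I. Introduction

The marginals in Schrödinger's thought experiment [1] are histograms of finitely many particles. The effect of this finiteness on the classical bridge is now well understood. The cost computed from $N$ samples converges at the rate $N^{-1/2}$ regardless of the dimension [2], [3], in contrast with the rate $N^{-2/n}$ of noiseless transport in dimension $n\ge5$ [4]. Rigollet and Stromme [5] obtained the parametric rate under a boundedness assumption on the transport cost. González-Sanz and Hundrieser [6] proved Gaussian limits for every bounded measurable cost, and left unbounded costs open. Recently, Leung, Okada and Wong [7] determined how the minimax rate deteriorates when the noise vanishes as $N$ grows.

A separate line of work allows the particles to be killed [8], [9], [10]. Eldesoukey, Movilla Miangolarra and Georgiou [11] prescribe the initial density $\rho_0$ and the density $Q(t,z)$ of killing times and sites, and leave the survivors free. In their problem *the two marginals touch at $t=0$*. A particle killed at time $t$ started within about $\sqrt t$ of its killing site. When $t\ll N^{-2/n}$, an independent sample of starting points typically has no point that close.

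The present work determines what this contact does to inference. We show that the empirical cost, less its linear part, is approximately a sum of explicit one-particle terms, one for each early killing. This gives limit laws in all dimensions, with a transition at $n=4$. To our knowledge, neither a heavy-tailed stable limit nor a dimension-dependent minimax exponent has been shown before for a Schrödinger bridge with fixed noise and marginals of bounded support.

The practical motivation is that $Q$ is meant to be measured, for instance from deposits. The optimal cost quantifies how unlikely the record is under a prior, so its sampling error limits our ability to compare priors.

Section II states the problem and assumptions. Section III isolates the early killings, and Section IV derives the limit laws. Section V finds the minimax exponent, and Section VI gives an example.

## II. Problem Description and Sampling Designs

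The prior $\mathbf R$ is the law of $d\mathbf X_t=b(t,\mathbf X_t)dt+dB_t$ in $\mathbb R^n$, $t\in[0,1]$, killed at the rate $V$. A linear change of variables reduces any constant invertible diffusion matrix to this case. We write $r(0,x,t,z)$ for the transition density of the killed process and $p_t$ for the centered Gaussian density with covariance $tI$. We assume the following throughout.

- **(A1)** $b$ and $V$ are bounded and Lipschitz, and $V>0$.
- **(A2)** $D$ is compact and convex with nonempty interior. The probability density $\rho_0$ is positive and Lipschitz on $D$, and zero elsewhere.
- **(A3)** $Q\ge0$ is Lipschitz on $[0,1]\times D$ and zero elsewhere, and $m:=1-\iint Q>0$.

The *outcome* $w$ of a particle is either its killing time and site $(t,z)$, or the symbol $*$ if it survives. We assign $t=1$ to $*$. Set $q=Q(0,\cdot)$ and

$$\mu=\rho_0\,dx,\qquad \nu=Q\,dt\,dz+m\delta_*,$$

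$$k(x,(t,z))=V(t,z)r(0,x,t,z),\qquad k(x,*)=\int r(0,x,1,y)\,dy .$$

For laws $\mu',\nu'$ of starting points and outcomes, define

$$\mathcal C(\mu',\nu')=\inf_\pi\int\log\frac{d\pi}{k\,d(\mu'\otimes\nu')}\,d\pi, \tag{1}$$

where $\pi$ ranges over their couplings. Let $\mathcal C=\mathcal C(\mu,\nu)$, with minimizer $\pi^\star$. Integrating out the free endpoint in [11, Problem 2] shows that the bridge $\mathbf P^\star$ satisfies

$$\mathbb D(\mathbf P^\star\|\mathbf R)=\mathcal C+\mathbb D(\rho_0\|R_0)+\iint Q\log Q+m\log m ,$$

where $\mathbb D$ is relative entropy and $R_0$ is the initial law of the prior. Thus $\mathcal C$ contains all the dependence on $b$ and $V$.

Let $(X_i,W_i)$, $1\le i\le N$, be i.i.d. pairs, and write $W_i=(T_i,Z_i)$ for killed particles. We consider two designs.

- In the **independent design**, each pair has law $\mu\otimes\nu$.
- In the **cohort design**, each pair has law $\pi^\star$.

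Only the empirical marginals $\mu_N,\nu_N$ are retained, so the cohort is a broken sample in the sense of [12]. Put $\mathcal C_N=\mathcal C(\mu_N,\nu_N)$, with minimizer $\pi_N$. These are what the Fortet–Sinkhorn algorithm returns on the data.

**Problem 1.** *Determine the asymptotic law of $\mathcal C_N-\mathcal C$, and decide whether another estimator converges at a faster polynomial rate.*

We first need bounds on the Schrödinger potentials that hold down to $t=0$. Below, $c$ and $C$ are positive constants that may change from line to line. By convexity, $\mu(B(z,u))\ge cu^n$ for $z\in D$ and $u\le\operatorname{diam}D$.

**Lemma 1.** *There are bounded $f,g$ such that $\xi(x,w)=e^{f(x)+g(w)}k(x,w)$ satisfies, for all $x$ and $w$,*

$$\int\xi\,d\mu=\int\xi\,d\nu=1,\qquad \xi(x,(t,z))\asymp p_t(x-z),\qquad \xi(x,*)\asymp1. \tag{2}$$

*The bounds depend on $\rho_0$ only through its upper and lower bounds on $D$. For interior $z$,*

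$$\rho_0(z)\,\xi(x,(t,z))/p_t(x-z)\to1\quad\text{as }(t,x)\to(0,z). \tag{3}$$

*Proof.* By Girsanov's formula, $r/p_t$ is the mean of $\exp(\int b\cdot d\mathbf X-\int(|b|^2/2+V)ds)$ under the Brownian bridge from $x$ to $z$. The drift of that bridge has total variation at most $|z-x|+\sqrt t\int_0^1|B^\circ_s|(1-s)^{-1}ds$, where $B^\circ$ is a standard bridge. The last integral has Gaussian tails. The Jensen and Cauchy–Schwarz inequalities then give the standard estimate

$$|\log r(0,x,t,z)-\log p_t(z-x)|\le C(|z-x|+\sqrt t). \tag{4}$$

We use a monotone iteration in the manner of Fortet [13]. For positive continuous $\varphi$ on $D$, let

$$\hat\Lambda(w)=\int \frac{k(x,w)}{\varphi(x)}d\mu(x),\qquad \mathcal T\varphi=k(\cdot,*)+\iint \frac{k\,Q}{\hat\Lambda}\,dt\,dz .$$

The map $\mathcal T$ is increasing. It sends functions bounded above and away from zero to continuous ones, because the times $t<\delta$ contribute $O(\delta)$ uniformly.

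Suppose $\varphi\le\mathcal T\varphi$. Dividing by $\varphi$ and integrating gives $\int k(\cdot,*)\varphi^{-1}d\mu\ge m$, with equality at a fixed point. By (4), $\hat\Lambda\ge c_\delta m$ for $t\ge\delta$, while $\hat\Lambda\ge c/\sup\varphi$ for all $t$. Hence

$$\sup\varphi\le1+C\delta\sup\varphi+C_\delta .$$

Fixing $\delta$ small bounds $\varphi$. The iterates starting from $k(\cdot,*)\ge c$ therefore increase to a bounded continuous fixed point.

Take $f=-\log\varphi$, $g(t,z)=-\log\hat\Lambda(t,z)$ and $g(*)=-\log m$. Then (2) and (3) follow from the fixed-point equation, (4), and continuity. ∎

Let $\Delta(\mu',\nu')$ denote (1) with $\xi$ in place of $k$. Then

$$\mathcal C(\mu',\nu')=\int f\,d\mu'+\int g\,d\nu'+\Delta(\mu',\nu'). \tag{5}$$

In particular, $\pi^\star=\xi\,\mu\otimes\nu$ and $\Delta(\mu,\nu)=0$. With $\Delta_N=\Delta(\mu_N,\nu_N)$, we obtain

$$\mathcal C_N-\mathcal C=N^{-1/2}G_N+\Delta_N,\qquad G_N=N^{-1/2}\sum_i\big(f(X_i)+g(W_i)-\mathcal C\big). \tag{6}$$

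In either design, $G_N$ converges in law to a centered, possibly degenerate, Gaussian variable $G$. It remains to understand $\Delta_N$.

## III. Isolating the Early Killings

Put $K_{ij}=\xi(X_i,W_j)/N$. Splitting the atom at $*$ into identical columns does not change the minimum, by convexity. Therefore

$$N\Delta_N=\min\Big\{\sum_{i,j}\pi_{ij}\log\frac{\pi_{ij}}{K_{ij}}:\ \pi\text{ doubly stochastic}\Big\}. \tag{7}$$

An early killing draws its unit of mass from a few nearby rows and depletes them for all other columns. We will see that taking a fraction $a$ of a row costs

$$\psi(a)=a+(1-a)\log(1-a)=\sum_{l\ge2}\frac{a^l}{l(l-1)} .$$

On $[0,1]$, $\psi$ is superadditive and $0\le\psi(a)\le a^2$. For a nonnegative family $K=(K_i)$ with sum $S\in(0,\infty)$, define

$$\Phi(K)=1+\sup_{\lambda>0}\Big[\log\lambda-\sum_i\log(1+\lambda K_i)\Big]. \tag{8}$$

The number $e^{1-\Phi}$ is the capacity of $\prod_i(1+\lambda K_i)$ in the sense of Gurvits [14].

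**Lemma 2.** *With the minimum taken over probability vectors,*

$$\Phi(K)=\min_a\sum_i\Big[a_i\log\frac{a_i}{K_i}+\psi(a_i)\Big],\qquad 0\le\Phi(K)+\log S\le\sum_i\psi\Big(\frac{K_i}S\Big)\le1. \tag{9}$$

*If $0\le K'\le K$ has sum $S'>0$, then*

$$0\le\Phi(K')-\Phi(K)\le2\sqrt{(S-S')/S'} . \tag{10}$$

*In particular, $\Phi$ is continuous in $\ell^1$.*

*Proof.* We have $a_i\log\frac{a_i}{\lambda K_i}+(1-a_i)\log(1-a_i)\ge-\log(1+\lambda K_i)$, with equality at $a_i=\lambda K_i/(1+\lambda K_i)$. If at least two entries of $K$ are positive, some $\lambda$ makes these $a_i$ sum to one. Otherwise both expressions for $\Phi$ equal $1-\log S$. The bounds in (9) follow from Jensen's inequality and the choice $a=K/S$.

For $K'$, the bracket in (8) has derivative at most $1/(\lambda^2S')$, so restricting to $\lambda\le\lambda_0$ loses at most $1/(\lambda_0S')$. On this range the two brackets differ by at most $\lambda_0(S-S')$. Optimizing $\lambda_0$ proves (10). ∎

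We use the scales

$$h=N^{-1/n},\quad N_0=Nh^2,\quad L=\log N,\quad \tau=h^2L^4,\quad \epsilon=L^{-2n}.$$

Let $v(t_0)=1+\int_{t_0}^1t^{-n/2}dt$ and $v=v(\tau)$. For every fixed $A$,

$$N\tau\epsilon\le Cv,\qquad N\tau^2L^A=o(v),\qquad Lv=o(N_0)\ \text{ if }n\ge3. \tag{11}$$

The indices in $\mathcal E=\{j:T_j\le\tau\}$ are called *early*. All others, including survivors, are *late*. Note that $|\mathcal E|=O_P(N\tau)$, and $K_{ij}\le C\epsilon$ for late $j$.

**Lemma 3.** *Let $t_0\in[h^2,\tau]$. Suppose $|H(x,w)|\le C(1+\xi)\mathbf 1_{t>t_0}$, $\int H\,d\mu=0$ for all $w$, and $|\int H\,d\nu|\le C\tau$ for all $x$. Put $H_{ij}=H(X_i,W_j)/N$. In either design,*

$$\mathbb E\Big[\sum_i\Big(\sum_jH_{ij}\Big)^2+\sum_j\Big(\sum_iH_{ij}\Big)^2+\Big|\sum_{i,j}H_{ij}\Big|\Big]\le Cv(t_0).$$

*Proof.* By (2), $\int(1+\xi)^2\mathbf 1_{t>t_0}d\nu\le Cv(t_0)$ for every $x$. Thus $\sum_i\mathbb E|H_{ii}|\le Cv(t_0)$ in both designs. Since also $|H_{ii}|\le C$, we may delete the diagonal. Each remaining row or column is conditionally i.i.d., and its sum has second moment at most $C(v(t_0)/N+\tau^2)$.

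For off-diagonal entries, $\mathbb E H_{ij}H_{i'j'}$ vanishes unless $i=i'$ or $(i,j)=(j',i')$. The total sum therefore has second moment at most $C(v(t_0)+N\tau^2)$. Now use (11) and $v(t_0)\ge v\ge1$. ∎

We can now state the reduction, together with its consequence for the bridge itself. Write $\Phi_j=\Phi((K_{ij})_i)$.

**Theorem 1.** *Assume (A1)–(A3). In either design and every dimension:*

*i)* $N\Delta_N=\sum_{j\in\mathcal E}\Phi_j+O_P(Lv)$.

*ii)* $\Delta_N=O_P((N^{-2/n}+N^{-1})L^6)$, *uniformly over initial densities with common upper and lower bounds.*

*iii) For each bounded measurable $\eta(x,w)$ there are bounded $\eta_1(x),\eta_2(w)$ such that*

$$\int\eta\,d(\pi_N-\pi^\star)=\int\eta_1\,d(\mu_N-\mu)+\int\eta_2\,d(\nu_N-\nu)+O_P\big((N^{-2/n}+N^{-1})L^4\big).$$

*Proof.* **Step 1: typical samples.** Put $A_i=\sum_{j\notin\mathcal E}K_{ij}$, $S_j=\sum_iK_{ij}$ and $R=L\sqrt\tau$. Lemma 3 with $H=(\xi-1)\mathbf 1_{t>\tau}$ gives

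$$\sum_i(A_i-1)^2+\sum_{j\notin\mathcal E}(S_j-1)^2+\Big|\sum_{j\notin\mathcal E}(S_j-1)\Big|=O_P(v). \tag{12}$$

With probability tending to one, the following also hold.

- (a) $\max_i|A_i-1|\le CL\epsilon$ and $\max_{j\notin\mathcal E}|S_j-1|\le C\sqrt{L\epsilon}$.
- (b) For each early $j$, the ball $B(Z_j,\sqrt\tau)$ contains at least $L$ of the $X_i$, and $B(Z_j,2R)$ contains at most $L$ early killing sites.
- (c) For each late $j$, $\ N^{-1}\sum_{l\in\mathcal E}\sup_{x\in D\cap B(Z_l,R)}\xi(x,W_j)\le CL\epsilon$.
- (d) All $T_j\ge N^{-2}$, and there are $M\ge mN/2$ survivors.

For (a)–(c), condition on the distinguished particle and take a union bound. In (a), use Bernstein's inequality with terms in $[0,C\epsilon]$ and total variances $O(v/N)$ and $O(\epsilon)$, respectively. In (b), the counts of other particles are binomial, with means at least $cL^{2n}$ and at most $C\tau L^{3n}$. In (c), the terms lie in $[0,C\epsilon]$ and have total mean at most $C\tau L^n\le\epsilon$, because

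$$\int\sup_{|x-z|\le R}p_t(x)\,dz\le C(1+R/\sqrt t)^n .$$

Chernoff's bound applies in both cases. Property (d) follows from the boundedness of $Q$ and the law of large numbers. We work on this event from now on.

We have $\sum_i(1-A_i)=|\mathcal E|-\sum_{j\notin\mathcal E}(S_j-1)$. Hence (a), (11) and (12) give

$$\sum_i(1-a_i)(1-A_i)=\sum_ia_i+O_P(Lv), \tag{13}$$

uniformly over $a\in[0,1]^N$ with $\sum_ia_i=|\mathcal E|$.

**Step 2: lower bound.** For doubly stochastic $\pi$, set $a_i=\sum_{j\in\mathcal E}\pi_{ij}$. The log-sum inequality and $-\log A_i\ge1-A_i$ give

$$\sum_{j\notin\mathcal E}\pi_{ij}\log\frac{\pi_{ij}}{K_{ij}}\ge(1-a_i)\log(1-a_i)+(1-a_i)(1-A_i).$$

By (13), the late columns cost at least $\sum_i\psi(a_i)-O_P(Lv)$. Since $\psi(a_i)\ge\sum_{j\in\mathcal E}\psi(\pi_{ij})$, formula (9) yields the lower bound in i).

**Step 3: the early columns of a competitor.** Call an early $j$ *isolated* if no other early site lies within $2R$ of $Z_j$. For such $j$, take as its column the minimizer in (9) for the family restricted to $X_i\in B(Z_j,R)$. By (b) and (2), the ratio of discarded to retained weight is at most $CNe^{-(L^2-1)/2}$. By (10), the total loss from these restrictions is $o(1)$.

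Assign each remaining early $j$ entirely to a distinct $X_i\in B(Z_j,\sqrt\tau)$. Property (b) allows this to be done greedily. For any early $j$ and any $X_i$ in that ball, (2), (9) and (d) give

$$-CL\le\Phi_j\le1-\log K_{ij}\le CL\tau/T_j. \tag{14}$$

Given $W_j$, the probability of not being isolated is at most $C\tau L^{3n}$. Integrating (14) over $T_j\ge N^{-2}$ bounds the total loss from these columns by $O_P(N\tau^2L^{3n+2})=o_P(v)$.

The early columns so constructed have disjoint supports. Their row sums $a_i$ therefore lie in $[0,1]$, and

$$\sum_{j\in\mathcal E}\sum_i\pi_{ij}\log\frac{\pi_{ij}}{K_{ij}}+\sum_i\psi(a_i)\le\sum_{j\in\mathcal E}\Phi_j+O_P(v). \tag{15}$$

**Step 4: the late columns.** For late $j$, put $S_j'=\sum_i(1-a_i)K_{ij}$. By (c), $0\le S_j-S_j'\le CL\epsilon$. Also $\sum_{j\notin\mathcal E}(S_j-S_j')=\sum_ia_iA_i\le2|\mathcal E|$. Together with (a), (11) and (12), these give

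$$\max_{j\notin\mathcal E}|S_j'-1|=o(1),\qquad\sum_{j\notin\mathcal E}(S'_j-1)^2=O_P(Lv). \tag{16}$$

Let $\tilde\pi_{ij}=(1-a_i)K_{ij}/S_j'$ and $e_i=1-\sum_{j\notin\mathcal E}K_{ij}/S_j'$. Then $\sum_i(1-a_i)e_i=0$ and $\max_i|e_i|=o(1)$. By Cauchy–Schwarz, (12) and (16), $\sum_ie_i^2=O_P(Lv)$.

Obtain the late columns of $\pi$ from $\tilde\pi$ by adding $(1-a_i)e_i/M$ to each survivor entry of row $i$. These entries stay nonnegative, since $K_{ij}\asymp1/N$ there. The matrix $\pi$ is now doubly stochastic.

Bounding relative entropy by $\chi^2$ shows that $\sum\pi_{ij}\log(\pi_{ij}/\tilde\pi_{ij})\le C\sum_ie_i^2$, the sum being over the late block. The late columns thus cost at most

$$\sum_i(1-a_i)\log(1-a_i)-\sum_{j\notin\mathcal E}\log S_j'+O_P(Lv).$$

By (16), we may replace $-\log S_j'$ by $1-S_j'$. The sum of the latter is the left side of (13), so the late cost is at most $\sum_i\psi(a_i)+O_P(Lv)$. With (15), this proves i).

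By (14), $\sum_{\mathcal E}|\Phi_j|=O_P(N\tau L^2)$. All constants so far depend on $\rho_0$ only through its bounds, which proves ii).

**Step 5: observables.** Let $E_1,E_2$ be conditional expectation under $\pi^\star$ given $x$ and given $w$. The Markov kernel $E_1E_2$ preserves $\mu$, and it dominates $c\mu$ because of the atom $*$. The series

$$\eta_1=\sum_{l\ge0}(E_1E_2)^lE_1(\eta-E_2\eta)$$

therefore converges uniformly. With $\eta_2=E_2(\eta-\eta_1)$, the function $\eta_0=\eta-\eta_1-\eta_2$ satisfies $E_1\eta_0=E_2\eta_0=0$. It suffices to show that $N\int\eta_0\,d\pi_N=O_P(u_N)$, where $u_N=N\tau+Lv$.

The minimizer in (7) has the form $\hat\pi_{ij}=\alpha_iK_{ij}/\hat S_j$, with $\hat S_j=\sum_i\alpha_iK_{ij}$. Normalize so that $\hat S_j=1$ for survivors. Then $\alpha_i\le C$. The competitor's survivor entries are $\alpha_i'K_{ij}$, where $\alpha_i'\le C$ and, by Step 4, $\sum_i(\alpha_i'-1)^2=O_P(u_N)$.

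The competitor's excess cost equals $\sum\pi_{ij}\log(\pi_{ij}/\hat\pi_{ij})$ and is $O_P(Lv)$. It dominates $\sum(\sqrt{\pi_{ij}}-\sqrt{\hat\pi_{ij}})^2$, hence also $c\sum_i(\alpha_i-\alpha_i')^2$. Thus $\sum_i(\alpha_i-1)^2=O_P(u_N)$.

Put $U_j=\sum_i\alpha_iK_{ij}\eta_0(X_i,W_j)$. By (a) and Schur's test, the late block of $K$ has bounded operator norm. Lemma 3 with $H=\xi\eta_0\mathbf 1_{t>\tau}$, (12) and Cauchy–Schwarz then give

$$\sum_{j\notin\mathcal E}\big[U_j^2+(\hat S_j-1)^2\big]+\Big|\sum_{j\notin\mathcal E}U_j\Big|=O_P(u_N).$$

Finally, $N\int\eta_0\,d\pi_N=\sum_jU_j/\hat S_j$ and $|U_j/\hat S_j|\le C$. The early terms sum to $O_P(N\tau)$. The late terms sum to $O_P(u_N)$, by the identity $U/S=U+U(1-S)+(U/S)(1-S)^2$. ∎

## IV. The Limit Laws

At the scale $h$, the starting points look like a Poisson process. Let $\Pi$ be a unit-intensity Poisson process in $\mathbb R^n$. For $s>0$, let $S(s)$ and $\Phi(s)$ be the sum and the functional (8) of the family $(p_s(y))_{y\in\Pi}$. With $\omega_n$ the volume of the unit ball, set

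$$\mathcal I=\int_Dq\,\rho_0^{-2/n}dz,\qquad \kappa=\frac{\Gamma(1+2/n)}{2\,\omega_n^{2/n}}\,\mathcal I,\qquad \beta_n=-\int_0^\infty\mathbb E[S(s)\Phi(s)]\,ds\quad(n\ge3).$$

Let $\mathcal L$ have Landau's distribution [15], the totally skewed $1$-stable law with $\mathbb Ee^{-\theta\mathcal L}=e^{\theta\log\theta}$ for $\operatorname{Re}\theta\ge0$.

**Theorem 2.** *Assume (A1)–(A3) and $q\not\equiv0$.*

*i) If $n\le3$, then $\sqrt N(\mathcal C_N-\mathcal C)\Rightarrow G$ in either design. For each bounded measurable $\eta$, $\sqrt N\int\eta\,d(\pi_N-\pi^\star)$ also has a centered Gaussian limit.*

*ii) If $n\ge3$, then $0<\beta_n<\infty$, and in the cohort design*

$$N^{2/n}\Delta_N\to-\beta_n\mathcal I\quad\text{in probability.}$$

*iii) If $n\ge3$, then in the independent design there is a constant $c_0$ such that*

$$\Big(G_N,\ N^{2/n}\Delta_N-\big(1-\tfrac2n\big)\kappa\log N\Big)\Rightarrow(G,\ \kappa\mathcal L+c_0),$$

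*with $G$ and $\mathcal L$ independent.*

By (6), the centered Gaussian limit for the cost fails in both designs when $n\ge4$. Neither $\kappa$ nor $\beta_n\mathcal I$ depends on $b$ or $V$.

*Proof.* Statement i) follows from (6) and Theorem 1. Let $n\ge3$. By Theorem 1 and (11),

$$N^{2/n}\Delta_N=N_0^{-1}\sum_{j\in\mathcal E}\Phi_j+o_P(1). \tag{17}$$

Put $s_j=T_j/h^2$ and $d(z)=\min_i|X_i-z|/h$. In the cohort design set $\Theta_j=\Phi_j$. In the independent design set

$$\Theta_j=\Phi_j-\frac{d(Z_j)^2}{2s_j}\mathbf 1_{s_j\le1}.$$

**Step 1: moment bounds.** Condition on an early outcome $W_j=(sh^2,z)$, and put $y_i=(X_i-z)/h$. By (2), $K_{ij}\asymp p_s(y_i)$. We also have

$$\mathbb P(d(z)>u)\le e^{-cu^n}, \tag{18}$$

and every moment of $\sum_ie^{-|y_i|^2/2}$ is bounded uniformly in $N$ and $z$. For $s\le1$, (9) gives

$$\Big|\Phi_j-\frac{d(z)^2}{2s}\Big|\le C+\frac n2|\log s|+\frac{d(z)^2}2+\sum_ie^{-|y_i|^2/2}.$$

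In the cohort design, $d(z)^2/s\le|y_j|^2/s$, which has bounded moments by (2). In both designs, then, $\Theta_j$ has conditional $L^4$ norm at most $C(1+|\log s|)$ for $s\le1$. The same argument bounds this norm for $s$ in any compact subset of $(0,\infty)$. These bounds persist if we condition on a second outcome, since that affects only one further point.

For $s>1$, we have $K_{ij}\le Cs^{-n/2}$. Hence $\mathbb E(S_j-1)^2\le Cs^{-n/2}$ and $\mathbb P(S_j<1/2)\le Ce^{-cs^{n/2}}$. By (9), $\Phi_j+S_j-1$ is nonnegative. It is at most $2(S_j-1)^2+Cs^{-n/2}$ when $S_j\ge1/2$, and at most $C+\frac n2\log s+d(z)^2/2$ otherwise. Therefore

$$\mathbb E\big[\,|\Phi_j+S_j-1|\ \big|\ W_j\big]\le Cs^{-n/2}.$$

For fixed $s_1>1$, apply Lemma 3 to $H=(\xi-1)\mathbf 1_{s_1h^2<t\le\tau}$ to control the sum of the $S_j-1$. For fixed $s_0<1$, we conclude that

$$N_0^{-1}\,\mathbb E\Big|\sum_{j\in\mathcal E,\ s_j\notin[s_0,s_1]}\Theta_j\Big|\le Cs_0(1+|\log s_0|)+Cs_1^{1-n/2}+o(1). \tag{19}$$

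**Step 2: a law of large numbers.** We use the two-point Poisson argument of Penrose and Yukich [16]. Condition on outcomes $(sh^2,z)$ and $(s'h^2,z')$, with $z\ne z'$ interior. The rescaled clouds around $z$ and $z'$ converge jointly to independent Poisson processes of intensities $\rho_0(z)$ and $\rho_0(z')$. In the cohort design, (3) shows that each has one additional independent point, with density $p_s$ or $p_{s'}$.

By (3), the weights around $z$ converge locally uniformly to $p_s(y)/\rho_0(z)$. By (2), the expected weight outside a large ball is uniformly small. Lemma 2 then shows that the two variables $\Theta_j,\Theta_{j'}$ converge in law to independent limits $\Theta(s,z),\Theta(s',z')$.

In these coordinates $d\nu=h^2Q(sh^2,z)\,ds\,dz$. By the $L^4$ bounds and dominated convergence, the mean of $N_0^{-1}\sum_j\Theta_j\mathbf 1_{s_j\in[s_0,s_1]}$ converges and its variance tends to zero. With (19),

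$$N_0^{-1}\sum_{j\in\mathcal E}\Theta_j\to c_\Theta:=\int_Dq(z)\int_0^\infty\mathbb E\Theta(s,z)\,ds\,dz \tag{20}$$

in probability. The integral converges absolutely, by Step 1 and $|\mathbb E(S_j-1\mid W_j)|\le Cs^{-n/2}$.

**Step 3: the cohort.** Mecke's formula [17] states that $\mathbb E\sum_{y\in\Pi}F(y,\Pi)=\int\mathbb EF(y,\Pi\cup\{y\})\,dy$ for nonnegative or integrable $F$. Adding a point with density $p_s$ thus amounts to weighting the law of $\Pi$ by $S(s)$. Rescaling to unit intensity replaces $s$ by $\rho_0(z)^{2/n}s$. Hence $c_\Theta=-\beta_n\mathcal I$, and $\beta_n$ is finite.

To find its sign, let $\mathsf E(s)=\mathbb E[S(s)\log S(s)]$. The variable $S(s)$ is nonconstant and has mean one, so Jensen's inequality gives

$$0<\mathsf E(s)\le\log\mathbb ES(s)^2=\log\big(1+(4\pi s)^{-n/2}\big). \tag{21}$$

Write $S=S(s)$ and $p=p_s(y)$. The bound $\Phi\le-\log S+\sum\psi(K_i/S)$ and Mecke's formula yield

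$$\mathbb E[S\,\Phi(s)]\le1-\int\mathbb E\big[(S+p)\log(S+p)-S\log S\big]\,dy .$$

As the intensity $a$ of $\Pi$ increases, $S$ evolves as a subordinator with jumps $p_s(y)$ at rate $dy$. By the compensation formula, the last integral is the derivative of $\mathbb E[S\log S]$ at $a=1$. The formula applies because the increment is bounded in modulus by $p\,(1+|\log S|+\log(1+S+p_s(0)))$, which is integrable locally uniformly in $a>0$.

At intensity $a$, the sum has the law of $aS(a^{2/n}s)$, so $\mathbb E[S\log S]=a\log a+a\mathsf E(a^{2/n}s)$. Differentiating gives

$$\mathbb E[S(s)\Phi(s)]\le-\mathsf E(s)-\tfrac2ns\,\mathsf E'(s).$$

Integrate by parts. The boundary terms vanish by (21), and $\beta_n\ge(1-2/n)\int_0^\infty\mathsf E\,ds>0$. This proves ii).

**Step 4: independent samples.** Put $F=d^2/2$. By (17) and (20), it remains to find the law of $\sum_jY_j$, where

$$Y_j=\frac{F(Z_j)}{NT_j}\mathbf 1_{T_j\le h^2}.$$

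Let $0\le u,u'\le L$, and let $z,z'$ be farther than $2Lh$ from each other and from $\partial D$. Since $\rho_0$ is Lipschitz, the binomial void probability satisfies

$$\mathbb P(d(z)>u,\ d(z')>u')=e^{-\omega_n(\rho_0(z)u^n+\rho_0(z')u'^n)}+O(hL^{n+1}).$$

The excluded pairs $(z,z')$ have measure $O(Lh)$, and (18) controls larger radii. Integrate against the derivatives of $u^2/2$ and $(u^2/2)\log(u^2/2)$ to compute first and second moments. For a constant $\kappa'$, this gives

$$\int qF\,dz=\kappa+O_P(h^{1/2}L^C),\qquad\int qF\log F\,dz=\kappa'+o_P(1). \tag{22}$$

For $\operatorname{Re}\zeta\ge0$, the expansion of the exponential integral gives

$$\int_0^{N_0}(1-e^{-\zeta/u})\,du=\zeta\log(N_0/\zeta)+(1-\gamma_E)\zeta+O(|\zeta|^2/N_0),$$

where $\gamma_E$ is Euler's constant. Fix an imaginary $\theta$, write $X=(X_i)$, and substitute $u=Nt$. Replacing $Q(u/N,z)$ by $q(z)$ costs $O_P(h^2)$, so (22) gives

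$$N\,\mathbb E[1-e^{-\theta Y_1}\mid X]=\theta\kappa\log N_0-\kappa\theta\log\theta+\theta c_1+o_P(1),$$

with $c_1=(1-\gamma_E)\kappa-\kappa'$. Moreover, $N\,\mathbb E[|1-e^{-\theta Y_1}|\mid X]=O_P(L)$.

Let $\bar g=g-\int g\,d\nu$ and $\alpha\in\mathbb R$. Since $g$ is bounded, the product of $e^{\mathrm i\alpha\bar g(W_1)/\sqrt N}-1$ and $e^{-\theta Y_1}-1$ has conditional mean $O_P(LN^{-3/2})$. The outcomes are i.i.d. given $X$, and therefore

$$\mathbb E\Big[e^{\mathrm i\alpha\sum_j\bar g(W_j)/\sqrt N-\theta(\sum_jY_j-\kappa\log N_0)}\,\Big|\,X\Big]\to e^{-\alpha^2\operatorname{Var}_\nu(g)/2+\kappa\theta\log\theta-\theta c_1}$$

in probability. The limit is deterministic, and the remaining part of $G_N$ is a function of $X$. Bounded convergence proves iii), with $c_0=c_\Theta+c_1+\kappa\log\kappa$. ∎

## V. The Minimax Exponent

One might hope to recover the parametric rate by correcting the bias of $\mathcal C_N$. Without a uniform smoothness assumption, this is impossible for $n\ge5$. Let $\mathcal M$ be the set of Lipschitz probability densities $\rho$ on $D$ with $|\rho-\rho_0|\le\rho_0/2$. No bound is placed on their Lipschitz constants.

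**Theorem 3.** *Assume (A1)–(A3), $q\not\equiv0$ and $n\ge5$. In the independent design, for every $\varepsilon>0$,*

$$\liminf_{N\to\infty}\ \inf_{\hat{\mathcal C}}\ \sup_{\rho\in\mathcal M}\mathbb P_\rho\big(|\hat{\mathcal C}-\mathcal C(\rho,\nu)|\ge N^{-2/n-\varepsilon}\big)\ge\tfrac12,$$

*where the estimator $\hat{\mathcal C}$ may use $Q$ itself as well as the samples. Conversely,*

$$\sup_{\rho\in\mathcal M}\mathbb P_\rho\big(|\mathcal C_N-\mathcal C(\rho,\nu)|\ge N^{-2/n}\log^7N\big)\to0 .$$

*Proof.* The second claim follows from (6), Lemma 1 and Theorem 1 ii). For the first, we use two mixtures with matching moments [18], [19], a method applied to entropic transport in [7].

Fix an integer $J\ge2$ with $2/(nJ)<\varepsilon$, and put $\delta=N^{-(1+1/J)/n}$. Choose a smooth $\chi$, supported inside the unit cube, with $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ on some ball $U$. For a small fixed $\theta>0$, set

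$$\rho(x)=\rho_0(x)+\theta\sum_l\zeta_l\,\chi(x/\delta-l).$$

The sum is over $l\in\mathbb Z^n$ with $\delta(l+[0,1]^n)\subset D$, and the $\zeta_l$ are i.i.d. Under one hypothesis they are uniform on $[-1,1]$. Under the other they follow the $J$-point Gauss quadrature of that law. The two laws are centered, agree in their moments below order $2J$, and differ at order $2J$. For small $\theta$, we have $\rho\in\mathcal M$.

*The mixtures are indistinguishable.* If no cube contains $2J$ or more sample points, then $\prod_i\rho(X_i)$ has degree less than $2J$ in each $\zeta_l$, so the two mixture densities agree. Their total variation distance is thus at most $C\delta^{-n}(N\delta^n)^{2J}\to0$.

*The cost concentrates.* We apply (5) with the potentials of $(\mu,\nu)$. The term $\int f(\rho-\rho_0)$ is centered and has variance $O(\delta^n)=o(\delta^4)$. Put

$$\gamma_l(w)=\int\xi(x,w)\chi(x/\delta-l)\,dx,\qquad Y=\sum_l\zeta_l\gamma_l,\qquad S=\int\xi\rho\,dx=1+\theta Y.$$

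By (2), $\sum_l|\gamma_l|\le C$ and $|\gamma_l|\le C\delta^nt^{-n/2}$. Hence

$$|Y|\le C,\qquad\mathbb EY^2\le C\min(1,\delta^2/t)^{n/2}. \tag{23}$$

With $\tilde\pi=(\xi/S)\,\rho\otimes\nu$ and $\mathcal F=-\int\log S\,d\nu$, we have

$$\Delta(\rho,\nu)=\mathcal F+\inf_\pi\mathbb D(\pi\|\tilde\pi).$$

Let $e(x)=\int\xi(1-1/S)\,d\nu$. Then $|e|\le C\theta$ and $\int e\rho=0$. For small $\theta$, the measure $\tilde\pi+(e\rho)\otimes\delta_*$ is a coupling of $\rho$ and $\nu$, so the infimum is at most $C\int e^2\rho$. Since $n>4$, Minkowski's inequality and (23) give $(\mathbb Ee(x)^2)^{1/2}\le C\delta^2$. Therefore $\Delta(\rho,\nu)=\mathcal F+O_P(\delta^4)$.

Changing one $\zeta_l$ changes $\mathcal F$ by at most $C\int|\gamma_l|\,d\nu\le C\delta^n$. By the Efron–Stein inequality, $\operatorname{Var}\mathcal F=O(\delta^n)$. Under either hypothesis, then,

$$\mathcal C(\rho,\nu)=\mathcal C+\mathbb E\mathcal F+o_P(\delta^2).$$

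*The two means are separated.* Expand $\log(1+\theta Y)$ through order $2J$. The lower-order terms have equal means under the two hypotheses. By (23), $\int\mathbb E|Y|^{2J+1}d\nu\le C\delta^2$. The two values of $\mathbb E\mathcal F$ therefore differ by at least

$$c\,\theta^{2J}\int\sum_l\gamma_l^{2J}\,d\nu-C\theta^{2J+1}\delta^2,$$

with constants independent of $\theta$ and $\delta$.

Let $U'$ be the ball concentric with $U$ and of half its radius. By (2), $\gamma_l(t,z)\ge c$ whenever $z\in\delta(l+U')$ and $t\le c'\delta^2$, for a small constant $c'$. Since $Q$ is continuous and $q\not\equiv0$, these outcomes have total $\nu$-mass at least $c\delta^2$. For small fixed $\theta$, the means thus differ by at least $c\delta^2$, which is much larger than $N^{-2/n-\varepsilon}$.

Any estimator defines a test by choosing the nearer of the two values $\mathcal C+\mathbb E\mathcal F$. The two error probabilities of this test sum to at least $1-o(1)$, and the claim follows. ∎

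## VI. Example

Take $D=[0,1]^4$, $\rho_0=1$ on $D$, and $Q=q_0\in(0,1)$ on $[0,1]\times D$, with any prior satisfying (A1). Then $\mathcal I=q_0$ and $\kappa=q_0/\sqrt{8\pi}$. For independent samples, Theorem 2 gives

$$\sqrt N(\mathcal C_N-\mathcal C)-\frac{q_0}{2\sqrt{8\pi}}\log N\ \Rightarrow\ G+\frac{q_0}{\sqrt{8\pi}}\,\mathcal L+c_0 .$$

A confidence interval centered at $\mathcal C_N$ with width $O_P(N^{-1/2})$ therefore has coverage tending to zero. For a cohort, the same statistic satisfies $\sqrt N(\mathcal C_N-\mathcal C)\Rightarrow G-\beta_4q_0$, with a shift in the opposite direction.

The numerical example of [11] has no killing before $t=1/3$. With such a delay, $\log k$ is bounded on the supports, and [6] gives a centered Gaussian limit for independent samples in every dimension.

## VII. Conclusions

When killing starts at time zero, the spatio-temporal marginal probes the initial density at arbitrarily small scales. Under (A1)–(A3), this gives the cost the critical dimension and the minimax exponent of noiseless transport, although the noise is fixed. It also makes the sign of the leading correction depend on whether the two marginals describe the same particles.

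We have not shown that the remainder in Theorem 1 iii) is sharp, and smooth observables of the survivors may have a higher critical dimension than the cost. State-dependent diffusion matrices and the subpolynomial factor in the minimax rate also remain open.
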